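# Absolutely Regular Processes with Joint Densities Are Rearranged I.I.D. Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\{X_i\}$ be a stationary, absolutely regular process on a standard Borel space, with marginal $P$. If its finite-dimensional distributions have densities with respect to the products of $P$, then there is a random permutation $\sigma$ of the integers, jointly stationary with the process, for which $Y_i=X_{\sigma(i)}$ is exactly i.i.d. No mixing rate is required, and the densities are necessary. In particular, for any uniformly bounded sequence of classes $\mathcal F_n$,

$$\sup_{f\in\mathcal F_n}\Big|\frac1n\sum_{i=0}^{n-1}f(X_i)-Pf\Big|-\sup_{f\in\mathcal F_n}\Big|\frac1n\sum_{i=0}^{n-1}f(Y_i)-Pf\Big|\to0$$

with probability one. We characterize all ergodic processes that admit such a permutation. For absolutely regular processes without joint densities, we find the largest asymptotic effect of dependence on symmetric statistics with bounded differences. When $P$ is nonatomic, we also find the best asymptotic bound on the uniform deviations of $[0,1]$-valued classes in terms of their i.i.d. values.

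## 1 Introduction

Many laws of large numbers concern statistics that ignore the order of the observations. A basic example is the uniform deviation

$$\Delta_n(\mathcal F,X)=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=0}^{n-1}f(X_i)-Pf\Big|,\tag{1}$$

where $X=\{X_i\}$ is stationary with marginal $P$, and $Pf=\int f\,dP$. Others are the error of a density estimate, the length of the shortest tour through the sample, and the spectrum of a kernel matrix.

Nobel and Dembo (1993) considered a permissible class with an integrable envelope. They proved that if (1) tends to zero under independent sampling, then it does so for every absolutely regular process with the same marginal, whatever the mixing rate. Their theorem suggests a broader question: how much of the dependence can still be seen once the order of the sample is forgotten? Blocking does not answer this, since it compares $n$ dependent observations with a smaller independent sample. That loss matters when the class changes with $n$ and the limit is not zero.

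In this paper we show that an absolutely regular process is a stationary rearrangement of an i.i.d. process if and only if it has joint densities (Theorem 2). Its first $n$ terms then coincide, apart from their order and $o(n)$ exceptions, with an independent sample of the *same* size. Every symmetric statistic that is insensitive to $o(n)$ observations therefore has the same limits as under independence.

We deduce this from a characterization of all ergodic processes that can be so rearranged (Theorem 1). They include every ergodic process with a conditional density given its past. An ergodic Gaussian sequence is among them exactly when its spectral density is positive almost everywhere, so long memory is no obstacle.

For absolutely regular processes without joint densities, Theorem 3 measures what remains of the dependence. It gives the largest asymptotic change in the mean of a symmetric statistic with bounded differences. It also gives a function $\psi$ such that, for $[0,1]$-valued classes depending on $n$, a mean i.i.d. deviation of at most $t$ implies an asymptotic deviation of at most $\psi(t)$ under $X$. For nonatomic $P$ this bound is optimal for each process and each $t$. Both quantities depend only on the singular parts of the finite-dimensional distributions. For bounded classes, the theorem of Nobel and Dembo is the case $\psi(0)=0$. All these results concern first-order limits; they give no rates and no central limit theorems.

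Some condition beyond ergodicity is needed. Counterexamples were given by Nobel (1995) for uniform laws, by Adams and Nobel (1998) for density estimation, and by Arlotto and Steele (2016) for the shortest tour. Under mixing, Yu (1994) obtained rates by blocking, and Deb and Mukherjee (2024) found conditions on entropy and mixing rates under which (1) obeys bounds of the i.i.d. order.

The closest earlier work known to us embeds a sequence with conditional densities in a Poisson process. Tsirelson (2006) used this device to identify certain random countable sets with unordered infinite i.i.d. samples. It also underlies the soft local times of Popov and Teixeira (2015), with which de Bernardini, Gallesco and Popov (2018) compared the occupation measures of Markov chains and i.i.d. sequences. When there is a conditional density given the infinite past, that method would also yield the $o(n)$ comparison above, though not directly a stationary permutation. Theorem 2 needs no such density. The scheme of successive corrections used in Section 3 comes from Ornstein's theory (Ornstein (1974)), and the use of fractional covers in Section 4 follows Janson (2004).

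## 2 Preliminaries

Let $(\mathcal X,\mathcal S)$ be a standard Borel space, equipped with a compact metric that generates $\mathcal S$. A *process* is a two-sided, strictly stationary sequence. The process $X$ has marginal $P$, and $Y$ denotes an i.i.d. process with the same marginal. We write $X^n=(X_0,\dots,X_{n-1})$ and $X_J=(X_j)_{j\in J}$. Classes of functions are assumed permissible in the sense of Pollard (1984).

We say that $X$ has *joint densities* if the law of $X^n$ is absolutely continuous with respect to $P^n$ for every $n$. Densities with respect to $\lambda^n$ suffice, for any $\sigma$-finite $\lambda$. Indeed, the observations then lie in $\{dP/d\lambda>0\}$, and on this set $\lambda\ll P$.

Let $\beta(k)$ be the largest difference, over all events, between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. The process is *absolutely regular* if $\beta(k)\to0$. Every power of the shift is then ergodic.

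A *joining* is a jointly stationary coupling. Two joinings with a common component can be *glued* by making them conditionally independent given that component, and the result is again stationary. Hence

$$\bar d(X,W)=\inf_{\text{joinings}}\mathbb P(X_0\ne W_0)$$

satisfies the triangle inequality. The *block process* of a random vector of length $m$ is formed by concatenating independent copies of the vector and shifting by an independent uniform phase in $\{0,\dots,m-1\}$. It is stationary and ergodic.

A *stationary permutation* of $X$ is a random bijection $\sigma$ of $\mathbb Z$ such that $\{(X_i,\sigma(i)-i)\}$ is stationary. It may use randomness beyond $X$. We call $X$ *rearrangeable* if $X\circ\sigma=\{X_{\sigma(i)}\}$ is i.i.d. for some such $\sigma$. Inverses and compositions of jointly stationary permutations are stationary.

**Lemma 1** *Let $\pi$ be a random injection of $\mathbb Z$ into itself, and suppose that $\{(\xi_i,\pi(i)-i)\}$ is stationary, with $\xi_i\ge0$. Then $\pi$ is almost surely a bijection, $E\xi_{\pi(0)}=E\xi_0$, and*

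$$\#\{0\le i<n:\pi(i)\notin[0,n)\}=o(n)\quad\text{w.p.1.}\tag{2}$$

**Proof of Lemma 1:** By stationarity,

$$E\xi_{\pi(0)}=\sum_jE[\xi_j;\pi(0)=j]=\sum_jE[\xi_0;\pi(-j)=0]=E\big[\xi_0\,|\pi^{-1}\{0\}|\big].$$

Taking $\xi\equiv1$ shows that $0$, and so every integer, has a preimage almost surely. This gives the first two claims. The count in (2) is at most $2L+\#\{0\le i<n:|\pi(i)-i|>L\}$. Apply the ergodic theorem and let $L\to\infty$. □

Write $D(V\|\nu)$ for the relative entropy of the law of $V$ with respect to $\nu$. We use its standard properties: the chain rule, convexity, data processing, weak lower semicontinuity, and approximation by finite partitions. For any process $W$, whatever its marginal, $D(W^n\|P^n)$ is superadditive. We set

$$h(W)=\lim_n\frac1nD(W^n\|P^n)=\sup_n\frac1nD(W^n\|P^n).\tag{3}$$

If $W$ has marginal $P$, this is the mutual information between $W_0$ and its past.

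**Definition** A process with marginal $P$ has *almost finite information* if it is a $\bar d$-limit of processes $W$ with $h(W)<\infty$.

We need two published coupling results.

*Marton's inequality* (Marton (1986, 1996)). If $\nu$ is a product probability measure on $\mathcal X^n$, then any random vector $V$ can be coupled with a vector of law $\nu$ so that the expected number of differing coordinates is at most $(nD(V\|\nu)/2)^{1/2}$.

*Berbee's coupling* (Berbee (1979), applied repeatedly). Let $J_1,\dots,J_N$ be finite intervals with $\min J_{b+1}-\max J_b\ge k$. Then $X$ can be coupled with independent vectors $B_1,\dots,B_N$ such that $B_b$ has the law of $X_{J_b}$ and $\mathbb P(B_b\ne X_{J_b})\le\beta(k)$.

Couplings of finite segments yield joinings by a familiar compactness argument (cf. Gray, Neuhoff and Shields (1975)).

**Lemma 2** *For all large $n$, let $V(n)$ be a vector coupled with $X^n$ and differing from it in at most $\varepsilon n+o(n)$ coordinates on average.*

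*(i) If $V(n)$ has the law of $W^n$ for a process $W$, then $\bar d(X,W)\le\varepsilon$.*

*(ii) If $D(V(n)\|P^n)\le Cn$, then some process $W$ has $\bar d(X,W)\le\varepsilon$ and $h(W)\le C$.*

**Proof of Lemma 2:** Form the block process of the pair $(X^n,V(n))$ and take a weak limit point as $n\to\infty$. The limit is stationary, and its first component has the law of $X$. In case (i) its second component has the law of $W$. Since $\{(x,w):x\ne w\}$ is open, the components disagree at time $0$ with probability at most $\varepsilon$.

In case (ii), a window of length $l$ meets at most $l/n+2$ blocks. By convexity and data processing, the block process of $V(n)$ has $h\le C$. By (3), $h$ is weakly lower semicontinuous, so the bound passes to the limit. □

## 3 Rearrangement of Ergodic Processes

For a finite partition $Q$ of $\mathcal X$, let $Q(x)$ be the cell containing $x$. Call $W$ a *step process* if, for some $Q$, the $W_i$ are conditionally independent with laws $P(\cdot\mid A_i)$ given the whole sequence of labels $A_i=Q(W_i)$. All the dependence in such a process is carried by its labels.

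**Lemma 3** *A process with almost finite information is a $\bar d$-limit of step processes.*

**Proof of Lemma 3:** It suffices to approximate a process $W$ with $h(W)<\infty$. Let $Q_r$ be increasing finite partitions that generate $\mathcal S$. The process $W$ avoids cells of $P$-measure zero. Form a step process $W(r)$ by keeping the $Q_r$-labels of $W$ and redrawing each point independently from $P$ conditioned on its cell.

Let $D_{n,r}$ be the relative entropy of the first $n$ labels with respect to their law under $P^n$. Put $h_r=\lim_nD_{n,r}/n=\sup_nD_{n,r}/n$. Since $D_{n,r}\uparrow D(W^n\|P^n)$, an exchange of suprema gives $h_r\uparrow h(W)$.

Given its labels, $W(r)^n$ has a product law. By the chain rule, the conditional law of $W^n$ given its labels has mean relative entropy $D(W^n\|P^n)-D_{n,r}$ with respect to that product. Apply Marton's inequality for each word of labels. Jensen's inequality and Lemma 2(i) then give

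$$\bar d(W,W(r))\le\big((h(W)-h_r)/2\big)^{1/2}\to0.\qquad\square$$

**Lemma 4** *If $X$ has almost finite information, then so does $X\circ\sigma$ for every stationary permutation $\sigma$ of $X$.*

**Proof of Lemma 4:** Join $(X,\sigma)$ with a process $W$ such that $h(W)<\infty$ and $\mathbb P(X_0\ne W_0)<\varepsilon$. Choose $L$ with $\mathbb P(|\sigma(0)|>L)<\varepsilon$. Put $\tilde W_i=W_{\sigma(i)}$ if $|\sigma(i)-i|\le L$, and otherwise let $\tilde W_i$ be an independent draw from $P$. By Lemma 1, $X\circ\sigma$ has marginal $P$ and $\bar d(X\circ\sigma,\tilde W)<2\varepsilon$.

Let $V=(W_{-L},\dots,W_{n+L-1})$. Let $\tau$ list the displacements $\sigma(i)-i$ for $0\le i<n$, with a single symbol standing for all values outside $[-L,L]$. The mutual information of $V$ and $\tau$ is at most $n\log(2L+2)$, so

$$D\big((V,\tau)\,\big\|\,P^{n+2L}\times\mathrm{law}(\tau)\big)\le(n+2L)h(W)+n\log(2L+2).$$

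The rule that produces $\tilde W^n$ from $(V,\tau)$ never uses a coordinate of $V$ twice. It therefore maps the reference measure above to $P^n$. By data processing, $h(\tilde W)\le h(W)+\log(2L+2)<\infty$. □

Say that a process $Z$ has *frequencies $P$* if $n^{-1}\sum_{i=0}^{n-1}1_C(Z_i)\to P(C)$ almost surely for every $C\in\mathcal S$. By (2), stationary permutations preserve this property. The next lemma shows that a process close to independence can be brought arbitrarily closer by moving only a few of its terms.

**Lemma 5** *Suppose that $Z$ has frequencies $P$ and almost finite information, and that $\bar d(Z,Y)<\varepsilon$. For every $\eta>0$ there is a stationary permutation $\sigma$ of $Z$ with*

$$\mathbb P(\sigma(0)\ne0)<\varepsilon\qquad\text{and}\qquad\bar d(Z\circ\sigma,Y)<\eta.$$

**Proof of Lemma 5:** Choose $\gamma>0$ with $3\gamma<\eta$ and $\bar d(Z,Y)+\gamma<\varepsilon$. By Lemma 3, join $Z$ with a step process $W$, having partition $Q$ and labels $A$, so that $\mathbb P(Z_0\ne W_0)<\gamma$.

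Since $\bar d(W,Y)<\varepsilon$, we can join $A$ with a process $B$ distributed as $\{Q(Y_i)\}$ so that $\mathbb P(A_0\ne B_0)<\varepsilon$. Glue the two joinings over $A$. Then $B$ is conditionally independent of $(Z,W)$ given $A$.

Cut $\mathbb Z$ into intervals of length $L$, with an independent uniform phase. On each interval, choose a permutation $\sigma$ by a fixed rule that depends only on the two words of labels there. The rule fixes every $i$ with $A_i=B_i$ and, subject to this, maximizes the number of $i$ with $A_{\sigma(i)}=B_i$. Then $\sigma$ is stationary and $\mathbb P(\sigma(0)\ne0)<\varepsilon$.

Let $n_A(C)$, $n_B(C)$ and $n_Z(C)$ count the occurrences of the cell $C$ among the $A_i$, $B_i$ and $Q(Z_i)$ in an interval. The number of $i$ in that interval with $A_{\sigma(i)}\ne B_i$ equals

$$\sum_C(n_B(C)-n_A(C))_+\le\sum_C(n_B(C)-n_Z(C))_++\#\{i\text{ in the interval}:Z_i\ne W_i\}.$$

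The sum on the right has mean $o(L)$, because $Z$ and $Y$ both have frequencies $P$. Hence $\mathbb P(A_{\sigma(0)}\ne B_0)<2\gamma$ for large $L$.

Put $Y'_i=W_{\sigma(i)}$ if $A_{\sigma(i)}=B_i$, and otherwise draw $Y'_i$ independently from $P(\cdot\mid B_i)$. Condition on $A$, $B$ and the phase. Then $\sigma$ is fixed, and the $W_j$ are independent with laws $P(\cdot\mid A_j)$. As $\sigma$ is injective, the $Y'_i$ are conditionally independent with laws $P(\cdot\mid B_i)$. Since $B$ is distributed as $\{Q(Y_i)\}$, the process $Y'$ is i.i.d. with marginal $P$. Finally, Lemma 1 gives

$$\mathbb P(Z_{\sigma(0)}\ne Y'_0)\le\mathbb P(Z_0\ne W_0)+2\gamma<\eta.\qquad\square$$

We can now state the characterization.

**Theorem 1** *A stationary ergodic process is rearrangeable if and only if it has almost finite information.*

Thus exact independence can be reached by reordering as soon as an arbitrarily small fraction of changes makes the information rate finite. The rate itself need not be small.

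**Proof:** If $X\circ\sigma$ is i.i.d., it has marginal $P$ by Lemma 1, so $h(X\circ\sigma)=0$. Lemma 4, applied with $\sigma^{-1}$, shows that $X$ has almost finite information.

For the converse, put $\varepsilon_r=2^{1-r}$ and let $\pi_0$ be the identity. Suppose that $\pi_r$ is a stationary permutation with $\bar d(X\circ\pi_r,Y)<\varepsilon_r$, as is true for $r=0$. The process $X\circ\pi_r$ has frequencies $P$ and, by Lemma 4, almost finite information. Lemma 5 supplies a stationary permutation $\sigma_{r+1}$ of it, which we glue to the variables already constructed. With $\pi_{r+1}=\pi_r\circ\sigma_{r+1}$, it can be chosen so that

$$\mathbb P(\pi_{r+1}(0)\ne\pi_r(0))<\varepsilon_r,\qquad\bar d(X\circ\pi_{r+1},Y)<\varepsilon_{r+1}.$$

By Kolmogorov's extension theorem, $X$ and all the $\pi_r$ are jointly stationary on one probability space.

By the Borel-Cantelli lemma, each sequence $\pi_r(i)$ is eventually constant. The limit $\pi$ is injective and jointly stationary with $X$, so it is a bijection by Lemma 1. The law of any $l$ consecutive terms of $X\circ\pi_r$ is within $l\varepsilon_r$ of $P^l$ on every event. Hence $X\circ\pi$ is i.i.d. □

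Call a sequence of symmetric maps $T_n$, from $\mathcal X^n$ to a metric space $(M,d)$, *stable* if $d(T_n(x),T_n(y))\to0$ whenever $x=x(n)$ and $y=y(n)$ differ in $o(n)$ coordinates. The following is immediate from (2).

**Corollary 1** *Suppose that $Y=X\circ\sigma$ is i.i.d. for a stationary permutation $\sigma$. With probability one, $d(T_n(X^n),T_n(Y^n))\to0$ for every stable sequence $T_n$.*

Examples of stable sequences are:

- the deviation (1), for any uniformly bounded sequence of classes;
- the $L_1$ error of a kernel density estimate, with an integrable kernel and arbitrary bandwidths;
- the length of the shortest tour through a sample in $[0,1]^d$, $d\ge2$, divided by $n^{(d-1)/d}$;
- the empirical spectral distribution of $(K_n(x_i,x_j))_{i,j<n}$, in the Kolmogorov metric, for arbitrary real symmetric kernels $K_n$.

The third is stable because changing $j$ points changes the tour length by $O(j^{(d-1)/d})$. The fourth is stable because changing $j$ points is a perturbation of rank at most $2j$.

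**Corollary 2** *Let $X$ be ergodic. Suppose that the conditional law of $X_0$ given $(X_i)_{i<0}$ is almost surely absolutely continuous with respect to a fixed $\sigma$-finite measure $\lambda$. Then $X$ is rearrangeable. In particular, the block process of a vector with a density with respect to $\lambda^m$ is rearrangeable.*

**Proof:** As in Section 2, we may take $\lambda=P$. Let $g_i$ be the conditional density of $X_i$ given its past. Put $W_i=X_i$ if $g_i(X_i)\le K$, and otherwise let $W_i$ be an independent draw from $P$. Given the past of $(X,W)$, the law of $W_i$ is at most $(K+1)P$. Thus $h(W)\le\log(K+1)$. Since $\mathbb P(X_0\ne W_0)\to0$ as $K\to\infty$, Theorem 1 applies.

For a block process, the conditional law given the past and the phase has a density. Averaging over the phase preserves this. □

The criterion can also be checked in both directions for Gaussian sequences.

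**Corollary 3** *Let $X$ be a real, ergodic Gaussian process with mean $0$ and variance $1$. Let $g$ be the density on $[0,1]$ of the absolutely continuous part of its spectral measure. Then $X$ is rearrangeable if and only if $g>0$ almost everywhere.*

**Proof:** Let $\Gamma$ be the covariance matrix of $X^n$, and put $M=\Gamma+t\,\mathrm{Id}$ for $0<t<1$. A subscript $S$ denotes a principal submatrix. Szegő's theorem (Grenander and Szegő (1958)) states that

$$n^{-1}\log\det M\to\varphi(t)=\int_0^1\log(g+t).$$

By dominated convergence, $\varphi(t)/\log t\to\theta$ as $t\to0$, where $\theta$ is the measure of $\{g=0\}$.

Suppose that $\theta=0$. Given $\varepsilon>0$, choose $t$ with $\varphi(t)>\log2+\varepsilon\log t$, and expand

$$\det M=\sum_St^{n-|S|}\det\Gamma_S.$$

Since $\det\Gamma_S\le1$, the terms with $|S|<(1-\varepsilon)n$ total at most $2^nt^{\varepsilon n}$. For large $n$ this is less than half of $\det M$. As $\det M\ge t^n$, some $S$ with $|S|\ge(1-\varepsilon)n$ has $\det\Gamma_S\ge2^{-n-1}t^n$.

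Keep $X_S$ and redraw the other coordinates independently from $P$. The resulting vector has relative entropy $-\frac12\log\det\Gamma_S=O(n)$. Now apply Lemma 2(ii) and Theorem 1.

Suppose that $\theta>0$, and let $W$ be joined with $X$ so that $\mathbb P(X_0\ne W_0)<\theta/4$. Let $H$ be the set of $w\in\mathbb R^n$ such that $w_S^\top M_S^{-1}w_S\le4n$ for some $S$ with $|S|\ge(1-\theta/2)n$.

We have $x_S^\top M_S^{-1}x_S\le x^\top M^{-1}x$, and the right side has mean at most $n$ at $x=X^n$. Apply Markov's inequality to this quantity and to the number of disagreements. This gives $\mathbb P(W^n\in H)\ge1/4$.

On the other hand, $1\{z\le4n\}\le e^{2n-z/2}$, and the standard normal density on $\mathbb R^S$ is at most $(2\pi)^{-|S|/2}$. Therefore

$$P^n(H)\le2^ne^{2n}\max_S(\det M_S)^{1/2}\le2^ne^{2n}\big(t^{-\theta n/2}\det M\big)^{1/2}.$$

The last step holds because every Schur complement of $M$ is at least $t\,\mathrm{Id}$. From $D(W^n\|P^n)\ge\mathbb P(W^n\in H)\log(1/P^n(H))-\log2$ we obtain

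$$4h(W)\ge\tfrac\theta4\log t-\tfrac12\varphi(t)-2-\log2.$$

The right side tends to infinity as $t\to0$. Hence $h(W)=\infty$, and $X$ does not have almost finite information. □

## 4 Laws of Averages for Absolutely Regular Processes

Let $X^{m,k}$ be the block process of the vector formed by $X^m$ followed by $k$ independent draws from $P$. It has marginal $P$. Choose its phase independently of $X$, and apply Berbee's coupling to the stretches of length $m$. Lemma 2(i) gives

$$\bar d(X,X^{m,k})\le\beta(k)+k/m.\tag{4}$$

**Theorem 2** *A stationary, absolutely regular process is rearrangeable if and only if it has joint densities.*

Thus, for an absolutely regular process with joint densities, the limit of any stable statistic may be computed as though the observations were independent.

**Proof:** If $X$ has joint densities, then $X^{m,k}$ has almost finite information, by Corollary 2 and Theorem 1. By (4) so does $X$, and Theorem 1 applies.

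Conversely, suppose that $Y=X\circ\sigma$ is i.i.d. and $P^n(C)=0$. Almost surely, no $n$-tuple of terms of $Y$ with distinct indices lies in $C$. Since $X^n$ is such a tuple, $\mathbb P(X^n\in C)=0$. □

Ergodicity cannot replace absolute regularity here. A Gaussian process with an absolutely continuous spectrum that vanishes on an interval is ergodic and has joint densities, but by Corollary 3 it is not rearrangeable.

Nor is Theorem 2 contained in Corollary 2. For each finite interval of at least two integers, independently draw one fair bit for each of its points, conditioned on the sum being even. Let $X_i$ list all the bits attached to $i$. This process has $\beta(2)=0$. It has bounded joint densities, since each window contains only finitely many complete intervals. Yet its past determines infinitely many bits of $X_0$.

We turn to processes that may lack joint densities. For each $j\ge1$, choose a symmetric $P^j$-null Borel set $\mathcal N_j$ that carries the singular part of the law of $X_J$ for every $J$ of size $j$. This is possible because there are only countably many such $J$.

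Call $I\subseteq\{0,\dots,m-1\}$ *free* for $x\in\mathcal X^m$ if $x_J\notin\mathcal N_{|J|}$ for every nonempty $J\subseteq I$. Subsets of free sets are free, and almost surely every set is free for $Y^m$. Up to a null event, the free sets of $X^m$ do not depend on the choice of the $\mathcal N_j$. For $u\in[0,1]^m$, let

$$r(u,x)=\max_{I\text{ free for }x}\ \sum_{i\in I}u_i,\qquad R(x)=r(\mathbf 1,x).$$

Both are subadditive under concatenation. Define

$$\kappa=\lim_m\frac{ER(X^m)}m=\inf_m\frac{ER(X^m)}m.$$

Also put $\psi=\sup_m\psi_m$, where for $t\ge0$

$$\psi_m(t)=\sup\Big\{\frac1mE\sum_iu_i(X^m)\ :\ E\,r(u(X^m),X^m)\le tm\Big\}$$

and the supremum is over measurable $u:\mathcal X^m\to[0,1]^m$.

Since $r$ is convex in $u$, each $\psi_m$ is concave and nondecreasing. Scaling $u$ gives $\psi(ct)\ge c\psi(t)$ for $0\le c\le1$, so $\psi$ is continuous on $(0,\infty)$. Now apply Berbee's coupling to each residue class modulo $k$. Within a class, the indices at which the coupling succeeds form a free set. Hence

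$$\psi(t)\le kt+\beta(k).$$

For an absolutely regular process, $\psi$ is therefore also continuous at $0$, and $\psi(0)=0$.

If $X$ has joint densities, then $\kappa=1$ and $\psi(t)=\min(t,1)$. Otherwise $\kappa<1$, and $\psi(t)=1$ for $t>\kappa$.

The next lemma says that free subsamples behave like parts of an independent sample.

**Lemma 6** *Let $I$ be a random set that is almost surely free for $X^m$. Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi=\sum_{i\in I}\delta_{X_i}$, and write $E\xi=m\,qP$ with $0\le q\le1$. Let $(Y_i,\omega_i)$ be i.i.d., with $\omega_i\in\{0,1\}$ and $\mathbb P(\omega_i=1\mid Y_i)=q(Y_i)$. Then the measures*

$$\sum_{b=1}^N\xi_b\qquad\text{and}\qquad\sum_{i=0}^{Nm-1}\omega_i\delta_{Y_i}$$

*can be coupled so that their difference has expected total variation $o(N)$.*

**Proof of Lemma 6:** Adjoin a point $\partial$ to $\mathcal X$, and replace the coordinates of $X^m$ outside $I$ by $\partial$. On the event $\{I=J\}$, the vector $X_J$ avoids $\mathcal N_{|J|}$. The new vector therefore has a density with respect to $(P+\delta_\partial)^m$.

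By Corollary 2, its block process can be rearranged into an i.i.d. process. The marginal of that process is $qP+(1-Pq)\delta_\partial$. This is also the law of the variable equal to $Y_i$ when $\omega_i=1$ and to $\partial$ otherwise. Now use (2) and bounded convergence. The phase affects only $O(m)$ terms. □

Let $\mathcal T_n$ be the set of symmetric measurable functions $T:\mathcal X^n\to\mathbb R$ that change by at most $1/n$ when one coordinate is changed. For $t>0$ let

$$G_n(t)=\sup\{E\Delta_n(\mathcal F,X):E\Delta_n(\mathcal F,Y)\le t\},$$

where $\mathcal F$ ranges over classes of $[0,1]$-valued functions.

**Theorem 3** *Let $X$ be stationary and absolutely regular. Then*

*(a) $\displaystyle\sup_{T\in\mathcal T_n}|ET(X^n)-ET(Y^n)|\to1-\kappa$;*

*(b) $\limsup_nG_n(t)\le\psi(t)$ for every $t>0$;*

*(c) if $P$ is nonatomic, then $G_n(t)\to\psi(t)$ for every $t>0$, even if only finite classes are allowed.*

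By (a), joint densities are also necessary for an absolutely regular process to inherit the i.i.d. limits of all stable statistics. The extremal classes in (c) depend on $n$.

As an example, let $X_i=(U_i,\dots,U_{i+p-1})$, where $U$ is a real absolutely regular process with Lebesgue joint densities. A set is free exactly when its elements are at least $p$ apart. Considering residue classes modulo $p$, and constant $u$, gives $\kappa=1/p$ and $\psi(t)=\min(pt,1)$. Overlapping windows thus cost a factor $p$ in the worst case, however slowly or quickly $U$ mixes.

**Proof:** Fix $m$ and $k$, and put $\varepsilon=\beta(k)+k/m$ and $N=\lfloor n/(m+k)\rfloor$. Take the $N$ stretches of length $m$ that start at $0,m+k,2(m+k),\dots$. By Berbee's coupling, replace them with independent copies $B_1,\dots,B_N$ of $X^m$. On average, at most $\varepsilon n+m$ terms of $X^n$ are omitted or altered. Below, $n\to\infty$ first; afterwards $\varepsilon$ can be made arbitrarily small.

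(a) Let $I$ be a largest free set, and let $\xi_b$ be the corresponding part of $B_b$. The measure $\sum_b\xi_b$ has expected mass at least $\kappa Nm$. On average, all but $\varepsilon n+m$ of its points occur in $X^n$. By Lemma 6, all but $o(n)$ can be made to occur in $Y^n$.

So the two samples can be coupled to share at least $(\kappa-2\varepsilon)n-o(n)$ points on average, counted with multiplicity. This bounds the supremum by $1-\kappa+2\varepsilon+o(1)$. For the lower bound, $R/n$ belongs to $\mathcal T_n$ and equals $1$ almost surely at $Y^n$, while $ER(X^n)/n\to\kappa$.

(b) By concavity, there is $w\ge0$ with $\psi_m(s)\le\psi_m(t)+w(s-t)$ for all $s\ge0$. Define

$$e(x)=\max_{u\in[0,1]^m}\Big(\sum_iu_i-w\,r(u,x)\Big).$$

There are only finitely many possible families of free sets, so all optimizers below can be chosen measurably. Using the maximizing $u$ in the definition of $\psi_m$ gives

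$$Ee(X^m)/m\le\psi(t)-wt.\tag{5}$$

Write $r(u,x)$ as a maximum over probability distributions $\rho$ on the free sets of $x$. The minimax theorem gives

$$e(x)=\min_\rho\sum_i\big(1-w\rho(i\in I)\big)_+.$$

Draw $I$ from a minimizing $\rho$. For each $i$ with $w\rho(i\in I)>1$, retain $i$ in $I$ only with probability $1/(w\rho(i\in I))$. The resulting set, still called $I$, is free. The numbers $c_i(x)=w\,\mathbb P(i\in I\mid x)$ satisfy $c_i\le1$ and $\sum_i(1-c_i)=e(x)$. Thus

$$\sum_i\delta_{x_i}=w\,E[\xi\mid x]+\zeta,\qquad\xi=\sum_{i\in I}\delta_{x_i},\qquad\zeta=\sum_i(1-c_i)\delta_{x_i}.$$

Let $E\Delta_n(\mathcal F,Y)\le t$, and write $\|\mu\|=\sup_{f\in\mathcal F}|\mu f|$. Apply the decomposition independently to each $B_b$. By Jensen's inequality,

$$nE\Delta_n(\mathcal F,X)\le wE\Big\|\sum_b(\xi_b-E\xi)\Big\|+E\Big\|\sum_b(\zeta_b-E\zeta)\Big\|+\varepsilon n+m.\tag{6}$$

Since $0\le f\le1$, the norm of a difference of two positive measures is at most the larger of their masses. The masses of the $\zeta_b$ are i.i.d. and bounded by $m$, so

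$$E\Big\|\sum_b(\zeta_b-E\zeta)\Big\|\le N\,Ee(X^m)+m\sqrt N.\tag{7}$$

For the first term in (6) we use the notation of Lemma 6. Let $K=\sum_{i<Nm}\omega_i$, and let $P'$ be the law of $Y_0$ given $\omega_0=0$ (arbitrary if this event is null). Condition on the $\omega_i$ with $i<Nm$, and on the corresponding $Y_i$ for which $\omega_i=1$. The conditional mean of $\sum_{i<n}(\delta_{Y_i}-P)$ is

$$\sum_{i<Nm}(\omega_i\delta_{Y_i}-qP)+(EK-K)P'.$$

By Jensen's inequality, the sum in this display has expected norm at most $nt+\sqrt n$. Lemma 6 now gives

$$E\Big\|\sum_b(\xi_b-E\xi)\Big\|\le nt+o(n),\tag{8}$$

uniformly in $\mathcal F$. Combining (5)–(8) yields $G_n(t)\le\psi(t)+\varepsilon+o(1)$.

(c) Fix $0<t'<t''<t$ and $0<\gamma<1$. Let $u$ be admissible in the definition of $\psi_m(t')$, with value $s$. Apply $u$ to consecutive blocks of $X^n$ of length $m$, give any remaining terms weight zero, and round all weights down to multiples of $\gamma$. Call the resulting vector $V$. By subadditivity of $r$ and the ergodic theorem, with probability tending to one the pair $(x,v)=(X^n,V)$ satisfies

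$$r(v,x)\le t''n,\qquad\sum_iv_i\ge(s-2\gamma)n.\tag{9}$$

Fix a large $n$. By inner regularity, there is a compact set $\mathcal K$ of pairs satisfying (9), with weights in $[0,1]\cap\gamma\mathbb Z$, that contains $(X^n,V)$ with probability at least $1-\gamma$.

Let $Q_l$ be finite partitions whose cells have diameter at most $1/l$. For $(x,v)\in\mathcal K$ define

$$f^l_{x,v}(y)=\max\{v_i:Q_l(x_i)=Q_l(y)\},\qquad\max\emptyset=0.$$

These functions form a finite class $\mathcal F_l$. As $P$ is nonatomic and $\mathcal X$ is compact, the largest mass of a cell tends to zero. Hence $\sup_{f\in\mathcal F_l}Pf\to0$, and (9) gives

$$\liminf_lE\Delta_n(\mathcal F_l,X)\ge(1-\gamma)(s-2\gamma).$$

Almost surely, the terms of $Y^n$ are distinct and all index sets are free for it. Fix such a sample $y$. By compactness of $\mathcal K$, there is $(x,v)\in\mathcal K$ with

$$\limsup_l\sup_{f\in\mathcal F_l}\sum_jf(y_j)\le\sum_j\max\{v_i:x_i=y_j\}.$$

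For each $j$ with a match, choose a maximizing index $i$. These indices are distinct. Since the sets $\mathcal N_j$ are symmetric, they form a free set for $x$. The right side is therefore at most $r(v,x)\le t''n$.

By Fatou's lemma, $E\Delta_n(\mathcal F_l,Y)\le t$ for large $l$. Thus $G_n(t)\ge(1-\gamma)(s-2\gamma)$ for all large $n$. Let $\gamma\to0$, take the supremum over $u$ and $m$, and let $t'\uparrow t$. Together with (b), this proves (c). □

Finally, the bound in (b) holds along almost every sample path.

**Corollary 4** *Let $X$ be stationary and absolutely regular, let $\mathcal F_n$ be classes of $[0,1]$-valued functions, and put $t=\limsup_nE\Delta_n(\mathcal F_n,Y)$. Then*

$$\limsup_n\Delta_n(\mathcal F_n,X)\le\psi(t)\quad\text{w.p.1.}$$

**Proof:** By Theorem 3(b) and the continuity of $\psi$, it suffices to show that $\Delta_n(\mathcal F_n,X)-E\Delta_n(\mathcal F_n,X)\to0$ almost surely.

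Consider first $X^{m,k}$. Given the phase, its deviation is a function of at most $n$ independent blocks, each of which can change it by at most $(m+k)/n$. By McDiarmid's (1989) inequality, it differs from its conditional mean by more than $a$ with probability at most $2\exp(-2a^2n/(m+k)^2)$. The conditional means for different phases differ by $O(1/n)$. The Borel-Cantelli lemma gives the assertion for $X^{m,k}$.

Now use (4), and apply the ergodic theorem to the disagreements in a joining of $X$ and $X^{m,k}$. We obtain

$$E\limsup_n|\Delta_n(\mathcal F_n,X)-E\Delta_n(\mathcal F_n,X)|\le2(\beta(k)+k/m).$$

Let $m\to\infty$ and then $k\to\infty$. □
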